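\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\jb}[1]{\langle#1\rangle}

\title{The Monte Carlo barrier for ReLU neural operators:\\ Sharp learning rates for MIONet and DeepONet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators are usually trained on nearly exact data. For holomorphic operators whose inputs have coefficients of size $j^{-r}$, the optimal error from $m$ exact samples is about $m^{-(r-1/2)}$, far below the Monte Carlo rate $m^{-1/2}$. It has been asked whether fully trainable networks attain such rates. We show that overparameterized ReLU MIONets and DeepONets of any fixed depth do not, under either of two standard models of training: gradient descent in the kernel regime, and global minimization with weight decay, which allows feature learning. Their worst-case exponent is at most $\frac12-\frac1{4r}$, the minimax exponent for \emph{noisy} data. This is sharp in the kernel regime for any number of inputs, and under weight decay for DeepONet. In the kernel regime we also determine, up to a factor $m^{o(1)}$, the learning curve of every square-integrable operator, assuming only a small-ball condition on the inputs. For the pendulum benchmark of MIONet with fully resolved inputs, the exponent is exactly $\frac12$.
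\end{abstract}

\section{Introduction}

Operator learning replaces repeated calls to a differential equation solver by a network trained on input--output pairs. DeepONet \cite{lu} combines a branch net for the input function with a trunk net for the output location. Jin, Meng and Lu \cite{mionet} extended it to operators with several inputs. Their architecture, MIONet, multiplies the outputs of several branch nets. They proved a universal approximation theorem and trained ReLU networks on random field inputs. Universality leaves open the main practical question: how does the error of the \emph{trained} network depend on the number $m$ of solver calls?

Much is now known about the best possible dependence. Lipschitz operators admit no algebraic rate in the worst case \cite{klm,amp}, and bounds for several inputs are given in \cite{ws,yang}. Many solution operators are holomorphic \cite{cds,ccs}, and then algebraic rates are possible \cite{hsz}. Suppose that the $j$th input coefficient has size $j^{-r}$ with $r>1$. For exact data, the optimal root mean squared error has exponent $r-\frac12$ \cite{adm1,adm2}. For noisy data and sufficiently regular outputs, the optimal exponent is \cite{rwz,hwz}
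\begin{equation}\label{eq:beta}
\beta_r=\frac{r-1/2}{2(r-1/2)+1}=\frac12-\frac1{4r}.
\end{equation}
Exact data are thus much more informative. For $r=2$ the two exponents are $3/2$ and $3/8$.

However, the fast rates in \cite{adm2} are proved for networks with hand-designed hidden layers, or for specially chosen minimizers of the loss. Measured learning curves often resemble the Monte Carlo rate \cite{dehoop}. The guarantees for gradient descent in \cite{nm} are upper bounds under an assumed source condition. Brugiapaglia, Franco and Nelsen \cite[Section 4]{bfn} therefore ask whether empirical risk minimization with fully trainable networks can beat the Monte Carlo rate on exact data.

An overparameterized network has many minimizers, so the answer depends on which one is selected. We study ReLU networks under the two standard selection rules, and prove the following.
\begin{itemize}
\item With weight decay of any strength, and with gradient descent in the kernel regime, the exponent on the holomorphic class is at most $\beta_r$. A single linear operator shows this. The bound is attained by MIONet in the kernel regime, and by DeepONet under both rules (Theorem \ref{thm:barrier}).
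\item In the kernel regime, the error for \emph{every} operator equals, up to a factor $m^{o(1)}$, the bias of ridge regression with penalty $1/m$ (Theorem \ref{thm:law}). This holds although the training uses no penalty and fits the data exactly.
\end{itemize}
Both results have the same cause. Random inputs in infinite dimensions are far apart, so a ReLU network can memorize them with small weights. It then memorizes the fine structure of the operator instead of learning it.

Related effects are known in other settings. Kernel interpolation regularizes itself when the dimension grows with the sample size \cite{elk,lr,mmm}, and the weights needed to memorize well-separated points are studied in \cite{belm}. Formulas for kernel learning curves have been derived by statistical physics methods or for Gaussian features \cite{bcp,cui}, and proved under concentration assumptions on the eigenfunctions \cite{ms}. Here the input distribution is fixed, and nothing is assumed about the eigenfunctions. To our knowledge, neither the barrier nor such a two-sided law for neural operators was known.

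Section \ref{sec:theory} develops the theory, and Section \ref{sec:gd} connects the kernel solution to gradient descent on all weights of MIONet. Section \ref{sec:examples} treats two differential equations, and Section \ref{sec:conclusions} discusses the scope of the results.

\section{Learning theory}\label{sec:theory}

Let $H_1,\dots,H_n$ be real separable Hilbert spaces, and let $v=(v_1,\dots,v_n)$ have law $\mu$ on their product. We write $|\cdot|$ for Hilbert norms and a dot for inner products. Output functions are observed at fixed distinct points $y_1,\dots,y_Q\in\R^d$, so an operator $\G$ takes values in $Y=\R^Q$. The data are the exact pairs $(v^a,\G(v^a))$, $a=1,\dots,m$, with $v^a$ drawn independently from $\mu$. Put
\[
z_i=(v_i,1),\qquad \hat z_i=z_i/|z_i|,\qquad \jb v=\prod_{i=1}^n|z_i|,\qquad \hat\G(v)=\G(v)/\jb v .
\]
We measure errors by $\norm{\G}_\mu=\|\hat\G\|_{L^2}$, where $L^2=L^2(\mu;Y)$. For bounded inputs this is equivalent to the usual $L^2$ norm. In general it is smaller, so all our lower bounds also hold for the usual norm.

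Throughout, $L=\log m$. Constants $c,C>0$ may depend on $\mu$, $n$, the depth, the output points and the parameters of the operator class, but not on $m$, the width or the rank.

We explain the mechanism in Section \ref{sec:spike} and give the definitions in Section \ref{sec:defs}. The main theorems follow in Section \ref{sec:main} and their ingredients in Section \ref{sec:analysis}. Proofs are collected in Appendix \ref{app}.

\subsection{A linear model with a spike}\label{sec:spike}

The following computation is only a motivation. Take $n=Q=1$, let $v$ have independent centered coordinates $x_j$ of size $\lambda_j=j^{-r}$, and let $\G(v)=\sum_jx_j$. Interpolate the data with the kernel
\[
v\cdot v'+\mathbf 1_{\{v=v'\}} .
\]
Its second term can memorize any residual at unit cost. Away from the training set, the interpolant is the linear function $w\cdot v$ that minimizes $\sum_a|w\cdot v^a-\G(v^a)|^2+|w|^2$. If we replace the empirical covariance by its mean, the squared error is of order
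\[
\sum_j\frac{\lambda_j^2}{(1+m\lambda_j^2)^2}\asymp m^{-2\beta_r}.
\]
Only $m^{1/(2r)}$ coordinates are learned from $m$ exact equations. We will see that the kink of ReLU acts like such a spike, of height $m^{-o(1)}$.

\subsection{Networks, training rules and input distributions}\label{sec:defs}

\paragraph{MIONet.}
Let $\sigma(t)=\max(t,0)$ and $z_0=(y,1)$. The trunk net $\mathbf g_0$ and the branch nets $\mathbf g_1,\dots,\mathbf g_n$ have $\ell\ge1$ hidden layers of width $W$, and $p$ outputs:
\begin{equation}\label{eq:net}
\mathbf g_i(z_i)=A_i^{\ell+1}\sigma\big(A_i^{\ell}\cdots\sigma(A_i^1z_i)\big),\qquad
F_\theta(v)(y)=\sum_{k=1}^p\prod_{i=0}^n g_{i,k}(z_i).
\end{equation}
Biases enter through the last coordinate of $z_i$. The parameter $\theta$ consists of $\Delta=(n+1)(\ell+1)$ matrices, and $|\theta|^2$ is the sum of their squared Frobenius norms. For $n=1$ this is DeepONet.

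\paragraph{Weight decay.}
A \emph{weight-decay solution} is a network $F_\theta$ with $W\ge Q(m+1)$ and $p\ge Q$, where $\theta$ is a global minimizer of
\begin{equation}\label{eq:wd}
\frac1m\sum_{a=1}^m|F_\theta(v^a)-\G(v^a)|^2+\gamma|\theta|^2
\end{equation}
for some $\gamma>0$. Minimizers exist, because the rows of $A_i^1$ can be projected onto the span of the data. All layers are free to adapt.

\paragraph{Kernel regime.}
Define
\[
\kappa_0(t)=\frac12+\frac{\arcsin t}{\pi},\qquad \kappa_1(t)=\frac1\pi+\int_0^t\kappa_0 .
\]
Then $\kappa_1(t)=2\E\,\sigma(X)\sigma(X')$ for standard Gaussians with correlation $t$. Starting from $S^0(t)=\Theta^0(t)=t$, set
\[
S^h=\kappa_1(S^{h-1}),\qquad \Theta^h=S^h+\Theta^{h-1}\kappa_0(S^{h-1}).
\]
For $i\ge1$, let $S_i$ and $\Theta_i$ be the values of $S^\ell$ and $\Theta^\ell$ at $t_i=\hat z_i\cdot\hat z_i'$. Let $S_0$ and $\Theta_0$ be the $Q\times Q$ matrices with entries $|z_0||z_0'|S^\ell(\hat z_0\cdot\hat z_0')$ and $|z_0||z_0'|\Theta^\ell(\hat z_0\cdot\hat z_0')$, indexed by the output points. The normalized tangent kernel of MIONet is the matrix-valued kernel
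\[
\kk(v,v')=\sum_{i=0}^n\Theta_i\prod_{j\ne i}S_j .
\]
Let $\HH$ be its reproducing kernel Hilbert space, $\K$ its integral operator on $L^2$, and $\bK=(\kk(v^a,v^b))_{a,b}$ its Gram matrix. The \emph{kernel solution} and its \emph{learning curve} are
\[
I_m\G(v)=\jb v\sum_{a,b}\kk(v,v^a)(\bK^{-1})_{ab}\,\hat\G(v^b),\qquad
\Err_m(\G)=\big(\E\norm{\G-I_m\G}_\mu^2\big)^{1/2}.
\]
Theorem \ref{thm:gd} shows that $I_m\G$ is the limit of gradient descent on wide networks.

\paragraph{Inputs and operators.}
For $u,u'\in H_i$, let $s(u,u')$ be the sine of the angle between $(u,1)$ and $(u',1)$.

\begin{definition}[Dimension]
The input $v_i$ has dimension at least $D$ if $\Pp(s(u,v_i)\le\varepsilon)\le C_D\varepsilon^D$ for all $u\in H_i$ and $\varepsilon>0$. It is infinite dimensional if this holds for every $D$.
\end{definition}

\begin{property}\label{pro:dim}
If $|v_i|$ has finite moments of all orders, and the orthogonal projection of $v_i$ onto some $q$-dimensional subspace has a bounded density, then $v_i$ has dimension at least $q/2-1$.
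\end{property}

\begin{definition}[Random field]
Let each $H_i$ have a countably infinite orthonormal basis, and list the coordinates of $v_1,\dots,v_n$ in rotation as $x=(x_j)_{j\ge1}$. We call $\mu$ a random field if $x_j=\lambda_j\xi_j$, where $\lambda_j>0$, $\sum_j\lambda_j^2<\infty$, and the $\xi_j$ are independent and either all uniform on $[-1,1]$ or all standard Gaussian.
\end{definition}

By Property \ref{pro:dim}, each input of a random field is infinite dimensional. We regard $\G$ as a function of $x$ when convenient. Neighborhoods of sets of sequences are taken in the complex space $\ell^1$.

\begin{definition}[Holomorphic class]
For a uniform random field with $\sum_j\lambda_j<\infty$, and for $M>0$ and $0<\rho\le1$, the class $\mathcal A(M,\rho)$ consists of the operators with a holomorphic extension, bounded by $M$, to the $\rho$-neighborhood of the box $\{|x_j|\le\lambda_j\text{ for all }j\}$.
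\end{definition}

This is a form of the usual holomorphy assumption for parametric PDEs \cite{ccs,adm2,hwz}.

\subsection{Main theorems: The barrier and the learning curve}\label{sec:main}

\begin{theorem}[Monte Carlo barrier]\label{thm:barrier}
Let $\mu$ be a uniform random field with $\lambda_j\asymp j^{-r}$ and $r>1$. Fix $n$, $\ell$ and $\delta>0$, and let $\beta_r$ be given by \eqref{eq:beta}.
\begin{enumerate}[(i)]
\item There is a linear $\G\in\mathcal A(M,\rho)$, independent of $m$, such that $\Err_m(\G)\ge m^{-\beta_r-\delta}$ for all large $m$. Moreover, with probability tending to one,
\[
\norm{\G-F_\theta}_\mu\ge m^{-\beta_r-\delta}
\]
holds simultaneously for all weight-decay solutions, whatever $\gamma$, $W$ and $p$ are.
\item For all large $m$, every $\G\in\mathcal A(M,\rho)$ satisfies $\Err_m(\G)\le m^{-\beta_r+\delta}$.
\item Let $n=1$ and $\G\in\mathcal A(M,\rho)$. With probability tending to one, uniformly in $\G$, every weight-decay solution with $\gamma\le1/m$ satisfies $\norm{\G-F_\theta}_\mu\le m^{-\beta_r+\delta}$.
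\end{enumerate}
\end{theorem}

Since $\beta_r<\frac12<r-\frac12$, no choice of fixed depth and no tuning of the weight decay reaches even the Monte Carlo rate. Expressivity is not the obstacle, because two ReLU neurons represent any bounded linear functional exactly.

In the kernel regime we can describe every operator, and the inputs need no product structure.

\begin{theorem}[Learning curve]\label{thm:law}
Suppose that $v_1$ has dimension at least $D>6$, and put $B_m=m^{12/D}(\log m)^{3/2}$. There are $c,C,m_0$, which may depend on $D$, such that for all $m\ge m_0$ and all $\G$ with $\norm{\G}_\mu<\infty$,
\[
cB_m^{-1}\big\|(I+m\K)^{-1}\hat\G\big\|_{L^2}\le\Err_m(\G)\le CB_m\big\|(I+m\K)^{-1}\hat\G\big\|_{L^2}.
\]
If $v_1$ is infinite dimensional, then $\Err_m(\G)=m^{o(1)}\|(I+m\K)^{-1}\hat\G\|_{L^2}$ uniformly in $\G$.
\end{theorem}

Finite $D$ covers inputs given by finitely many sensor values. Define the \emph{learning exponent} of $\G$ as $\beta(\G)=\sup\{\beta\in\R:\Err_m(\G)=O(m^{-\beta})\}$.

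\begin{corollary}\label{cor:exponent}
If $v_1$ is infinite dimensional and $0<\norm\G_\mu<\infty$, then $\Err_m(\G)\ge m^{-1-o(1)}$ and
\[
\beta(\G)=\sup\{\beta\in[0,1]:\hat\G\in\operatorname{range}(\K^\beta)\},\qquad\text{where }\K^0=I.
\]
\end{corollary}

Source conditions are therefore necessary as well as sufficient, and no nonzero operator is learned with an exponent above one.

\subsection{Detailed analysis}\label{sec:analysis}

The first lemma measures the spike. Its proof uses Hadamard powers, as in \cite{os}. We write $\succeq$ for the order of positive semidefinite matrices and kernels.

\begin{lemma}[Height of the spike]\label{lem:gram}
\begin{enumerate}[(i)]
\item If $N\ge2$ unit vectors $\hat z^a$ have pairwise angles with sine at least $s$, then $(\kappa_1(\hat z^a\cdot\hat z^b))_{a,b}\succeq cs^3(\log N)^{-3/2}I$.
\item $\kk\succeq c\prod_{i=1}^n\kappa_1(t_i)\,I_Y\succeq c'\kappa_1(t_1)I_Y$.
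\end{enumerate}
\end{lemma}

For $\mathbf u\in\R^m$, define
\[
V(\mathbf u)=\inf\Big\{\sum_l|\alpha_l||w_l|:\ u_a=\sum_l\alpha_l\sigma(w_l\cdot z_1^a)\text{ for }a=1,\dots,m\Big\},
\]
where the sums are finite. For $Y$-valued or complex data, we add the values of $V$ over the real components. The link between such path norms and weight decay goes back to \cite{nts}.

\begin{lemma}[Cost of memorization]\label{lem:memory}
Let $\mu$ be a random field, $m\ge Q$ and $\delta>0$.
\begin{enumerate}[(i)]
\item With probability tending to one, $V(\mathbf u)\le m^\delta|\mathbf u|$ for all $\mathbf u\in Y^m$.
\item Let $V_*=V\big((\G(v^a))_a\big)$. Every weight-decay solution has $|\theta|^\Delta\le CV_*$, and its mean squared training error is at most $C\gamma V_*^{2/\Delta}$.
\end{enumerate}
\end{lemma}

Theorem \ref{thm:law} combines Lemma \ref{lem:gram} with the classical leave-one-out formula \cite{rippa} and the next estimate. See \cite{mr} for another use of exchangeability in ridge regression.

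\begin{lemma}[Empirical resolvent]\label{lem:resolvent}
Scale $\kk$ so that $\kk(v,v)\preceq I_Y$, and take $N$ independent inputs with Gram matrix $\bK$. For $f\in L^2$ put $e=(I+N\K)^{-1}f$. The vectors $\mathbf f,\mathbf e$ of sample values satisfy
\[
\E\big|(I+\bK)^{-1}\mathbf f-\mathbf e\big|^2\le\tfrac14N\norm e_{L^2}^2 .
\]
\end{lemma}

To apply Theorem \ref{thm:law}, we bound the resolvent in terms of the input field.

\begin{lemma}[Unlearned modes]\label{lem:modes}
For a random field and any $\G$ with $\norm\G_\mu<\infty$,
\[
\big\|(I+m\K)^{-1}\hat\G\big\|_{L^2}^2\ge c\sum_j\frac{|\E[\G\xi_j]|^2}{(1+m\lambda_j^2)^2}.
\]
\end{lemma}

The lower bounds then hold for Gaussian inputs too, and for all $r>\frac12$.

\begin{theorem}[Linear operators]\label{thm:linear}
Let $\mu$ be a random field with $\lambda_j\asymp j^{-r}$ and $r>\frac12$. Let $\G=\sum_jc_jx_j$ depend only on $v_1$, where the $c_j\in Y$ are bounded and $\sum_{N<j\le2N}|c_j|^2\ge cN$ for large $N$. Then $\Err_m(\G)=m^{-\beta_r+o(1)}$. For each $\delta>0$, with probability tending to one, every weight-decay solution has $\norm{\G-F_\theta}_\mu\ge m^{-\beta_r-\delta}$.
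\end{theorem}

For upper bounds, we use that each $g\in\HH$ equals $\K^{1/2}h$ in $L^2$ with $\norm h_{L^2}\le\norm g_\HH$. Hence
\begin{equation}\label{eq:kfun}
\big\|(I+m\K)^{-1}\hat\G\big\|_{L^2}\le\|\hat\G-g\|_{L^2}+m^{-1/2}\norm g_\HH .
\end{equation}
The next lemma supplies $g$. It treats the leading coordinates by Gaussian kernels, in the spirit of \cite{vv}, and the others by Taylor expansion, in the spirit of \cite{cds}.

\begin{lemma}[Holomorphic operators in the kernel space]\label{lem:holo}
Let $\mu$ be a random field and fix $\vartheta\in(0,1)$. Let $b_j>0$, $M\ge1$, $\rho\in(0,1]$ and the integer $J\ge1$ depend on $m$. Put $R=1+\sum_jb_j$ and $\tau=16R^2\lceil L\rceil/\rho$, and assume
\[
\log M=o(L),\qquad J\log\tau=o(L),\qquad\sup_{j>J}\tau b_j\to0,\qquad\sum_{j>J}(\tau b_j)^\vartheta=o(L).
\]
If $\G$ is holomorphic and bounded by $M$ on the $\rho$-neighborhood of $B=\{|x_j|\le b_j\text{ for all }j\}$, then some $g\in\HH$ satisfies
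\[
\|(\hat\G-g)\mathbf 1_B\|_{L^2}+m^{-1/2}\norm g_\HH\le m^{-1/2+\vartheta/4+o(1)},
\]
uniformly in $\G$.
\end{lemma}

For weight decay we use Barron's Fourier method \cite{barron}, after grouping the terms into linear forms.

\begin{lemma}[Holomorphic data have small variation]\label{lem:variation}
In the setting of Theorem \ref{thm:barrier}(iii), $V_*\le m^{1/(4r)+\delta}$ with probability tending to one, uniformly in $\G$.
\end{lemma}

\section{Operator regression by gradient descent}\label{sec:gd}

\paragraph{Initialization.}
We use the tangent kernel scaling \cite{jacot}. In \eqref{eq:net}, replace $\sigma$ by $\sqrt{2/W}\,\sigma$, multiply the sum over $k$ by $p^{-1/2}$, and draw all entries of $\theta_0$ independently from $N(0,1)$. If $H_i$ is infinite dimensional, the rows of $A_i^1$ are white noises. Only their restrictions to the span of the training and test inputs are used.

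\paragraph{Training.}
The model is $F_\theta-F_{\theta_0}$. Removing the initial function is a standard device \cite{cob}, and the effect of keeping it is studied in \cite{cll}. All weights are trained by gradient descent on the mean squared error. Let $F^{T}$ be the model after $T$ steps.

\begin{theorem}\label{thm:gd}
Fix a training set in which the $v_1^a$ are distinct, a test input $v$, and a sufficiently small step size depending on the training set. For every $\varepsilon>0$,
\[
\lim_{T\to\infty}\limsup_{p\to\infty}\limsup_{W\to\infty}\Pp\big(|F^{T}(v)-I_m\G(v)|>\varepsilon\big)=0 .
\]
\end{theorem}

The proof adapts known arguments for single networks \cite{als,arora} to their product.

\section{Examples}\label{sec:examples}

\subsection{An ODE system}

The first benchmark in \cite{mionet} is the forced pendulum
\[
u''=-f_1(t)\sin u+f_2(t),\qquad u(0)=u'(0)=0,\qquad t\in[0,1].
\]
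We take $f_1,f_2\in L^2[0,1]$ to be independent centered Gaussian fields with covariance $\exp(-|t-t'|^2/(2l^2))$, $l>0$, and $\G(f_1,f_2)=(u(y_1),\dots,u(y_Q))$. Here the branch nets receive the whole input functions.

\begin{corollary}\label{cor:ode}
If some output point lies in $(0,1)$, then $\beta(\G)=\frac12$ for every depth and every length scale $l$.
\end{corollary}

Thus the kernel solution has exactly the Monte Carlo exponent, although the data are exact and both the inputs and the operator are analytic.

\subsection{An advection system}

Consider $u_t+u_x=0$ on the unit circle, and let $\G$ map the initial condition to the values of $u(\cdot,t)$ at the output points. Let the initial condition be a random field in the trigonometric basis with $\lambda_j\asymp j^{-r}$ and $r>\frac12$. The coefficients $c_j$ of $\G$ are values of sines and cosines. Since $\sin^2+\cos^2=1$, Theorem \ref{thm:linear} applies.

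For example, the Gaussian field with covariance $(1-\partial_x^2)^{-2}$ has $r=2$. The kernel solution then has error $m^{-3/8+o(1)}$, and no weight-decay solution has a better exponent.

\section{Conclusions}\label{sec:conclusions}

On the holomorphic class, overparameterized ReLU neural operators learn from exact data no faster than optimal methods learn from noisy data. This holds for gradient descent in the kernel regime and for global minimization with weight decay. In the kernel regime, one resolvent gives the learning curve of every operator.

Our results concern a fixed depth and output grid, with biases in the first layer. They do not cover narrow networks, other penalties, analytic activations, or the trajectory of Adam at a given width. Under weight decay with $n\ge2$ we have proved the lower bound only, and the true exponent may be smaller than $\beta_r$.

\appendix
\section{Proofs}\label{app}

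\paragraph{Proof of Property \ref{pro:dim}.}
Let $\varepsilon<1$. The event $|z_i|>\varepsilon^{-1/2}$ has probability $O(\varepsilon^D)$ for every $D$. Outside it, $s(u,v_i)\le\varepsilon$ implies that $v_i$ is within $\varepsilon^{1/2}$ of the segment $\{tu:|tu|\le\varepsilon^{-1/2}\}$. This region is covered by $O(1/\varepsilon)$ balls of radius $2\varepsilon^{1/2}$, each of probability $O(\varepsilon^{q/2})$. \qed

\paragraph{Proof of Lemma \ref{lem:gram}.}
We have
\[
\kappa_1(t)=\frac1\pi+\frac t2+\frac1\pi\sum_{j\ge0}\binom{2j}{j}\frac{4^{-j}\,t^{2j+2}}{(2j+1)(2j+2)} .
\]
All coefficients are nonnegative, and that of $t^l$ is at least $c(1+l)^{-5/2}$ for even $l$.

(i) Every matrix $((\hat z^a\cdot\hat z^b)^l)_{a,b}$ is positive semidefinite. For $l\ge l_0=2s^{-2}\log(2N)$ its off-diagonal entries are at most $e^{-ls^2/2}\le1/(2N)$ in modulus, so it dominates $I/2$. Summing over even $l\ge l_0$ gives $cl_0^{-3/2}I$.

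(ii) By induction, $S^h$, $\Theta^h-S^h$ and $S^h-2^{1-h}\kappa_1$ have nonnegative Taylor coefficients for $h\ge1$. The output points are distinct, so (i) gives $\Theta_0\succeq S_0\succeq cI_Y$. Keep only the term $i=0$ of $\kk$ and use the Schur product theorem. The last inequality follows from $\kappa_1\succeq1/\pi$. \qed

\paragraph{Proof of Lemma \ref{lem:memory}.}
On $\R^m$, $V$ is the gauge of the convex hull of the compact set $\{\pm(\sigma(w\cdot z_1^a))_a:|w|\le1\}$. Hence it is subadditive under series and integrals. When finite, it is attained with $m+1$ neurons by Carath\'eodory's theorem.

(i) It suffices to treat $\mathbf u\in\R^m$. Let $\zeta^a\in\R^{q+1}$ consist of the first $q$ coordinates of $v_1^a$ and the constant $1$, and put $D=q/2-1$. By Property \ref{pro:dim}, with probability $1-O(m^{-2})$ all pairwise sines exceed $m^{-4/D}$. The matrix $\mathbf M=(\kappa_1(\hat\zeta^a\cdot\hat\zeta^b))$ then dominates $cm^{-12/D}L^{-3/2}I$. Set $\hat u_a=u_a/|\zeta^a|$ and
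\[
\alpha(w)=2\sum_b(\mathbf M^{-1}\hat{\mathbf u})_b\,\sigma(w\cdot\hat\zeta^b),\qquad w\sim N(0,I_{q+1}).
\]
Then $u_a=\E[\alpha(w)\sigma(w\cdot\zeta^a)]$ and $\E\alpha^2=2\hat{\mathbf u}^T\mathbf M^{-1}\hat{\mathbf u}$. Therefore
\[
V(\mathbf u)\le\E|\alpha(w)||w|\le C_q\,m^{6/D}L^{3/4}|\mathbf u|.
\]
Choose $q$ large, depending on $\delta$.

(ii) We build an interpolant of rank $Q$. Let the $k$th trunk output equal $1$ at $y_k$ and $0$ at the other output points. The argument above shows that $Q(Q+1)$ neurons suffice. Let branches $2,\dots,n$ output the constant $1$. Let the $k$th output of branch $1$ be an optimal representation of the $k$th component of the data, scaled so that $|\alpha_l|=|w_l|$. This uses $Q(m+1)$ neurons. Further hidden layers pass the values on through $t=\sigma(t)-\sigma(-t)$.

The product of the Frobenius norms of all $\Delta$ matrices is at most $CV_*$. Multiplying the matrices by positive factors with product one does not change the network, so we may make their norms equal. This gives an interpolant with squared parameter norm at most $CV_*^{2/\Delta}$. The minimum of \eqref{eq:wd} is thus at most $C\gamma V_*^{2/\Delta}$, which proves both claims. \qed

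\paragraph{Proof of Lemma \ref{lem:resolvent}.}
Write $\kk(v,v')=\Phi(v)^*\Phi(v')$ with $\Phi(v):Y\to\HH$ of norm at most one. Let $\mathbf S\zeta=(\Phi(v^a)^*\zeta)_a$, so that $\bK=\mathbf S\mathbf S^*$. Evaluating $f=e+N\K e$ at the samples gives
\[
\mathbf f=(I+\bK)\mathbf e+\mathbf S\zeta,\qquad\zeta=N\,\E[\Phi(v)e(v)]-\sum_a\Phi(v^a)e(v^a).
\]
By independence, $\E\norm\zeta_\HH^2\le N\norm e_{L^2}^2$. Finally, $\|(I+\bK)^{-1}\mathbf S\|\le\sup_{t\ge0}\sqrt t/(1+t)=\frac12$. \qed

\paragraph{Proof of Theorem \ref{thm:law}.}
Multiplying $m\K$ by a bounded factor changes the resolvent norm by a bounded factor, and scaling $\kk$ does not change $I_m$. So we assume $\kk(v,v)\preceq I_Y$, take $N=m+1$ inputs, and put $f=\hat\G$ and $e=(I+N\K)^{-1}f$. Let $\lambda$ be the least eigenvalue of $\bK$. By Lemma \ref{lem:gram}, $0<\lambda\le1$ almost surely.

Interpolate $f$ at all samples except the $a$th. By block inversion, the error at $v^a$ is $P_a(\bK^{-1}\mathbf f)_a$, where $P_a=((\bK^{-1})_{aa})^{-1}$ is a Schur complement and $\lambda I_Y\preceq P_a\preceq I_Y$. Each of these errors has mean square $\Err_m(\G)^2$. Hence
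\begin{equation}\label{eq:loo}
\E\big[\lambda^2|\bK^{-1}\mathbf f|^2\big]\le N\Err_m(\G)^2\le\E|\bK^{-1}\mathbf f|^2 .
\end{equation}
The spectral theorem also gives
\begin{equation}\label{eq:compare}
|(I+\bK)^{-1}\mathbf f|\le|\bK^{-1}\mathbf f|\le2\lambda^{-1}|(I+\bK)^{-1}\mathbf f|.
\end{equation}

Let $\varepsilon=m^{-4/D}$, and let $\Omega$ be the event that $s(v_1^a,v_1^b)>\varepsilon$ for all $a\ne b$. On $\Omega$, Lemma \ref{lem:gram} gives $\lambda\ge c/B_m$. Since $D>6$, a dyadic decomposition shows that
\[
\E\big[s(u,v_1)^{-6}\,\mathbf 1_{s(u,v_1)\le\varepsilon}\big]\le C\varepsilon^{D-6}\qquad\text{for every }u.
\]
Summing over pairs, we obtain, uniformly in the value of any one sample $v^a$,
\begin{equation}\label{eq:bad}
\Pp(\Omega^c\mid v^a)\le Cm^{-2},\qquad\E[\lambda^{-2}\mathbf 1_{\Omega^c}\mid v^a]\le Cm^{-2}B_m^2 .
\end{equation}

For the upper bound, \eqref{eq:compare} and Lemma \ref{lem:resolvent} give $\E[\mathbf 1_\Omega|\bK^{-1}\mathbf f|^2]\le CB_m^2N\norm e_{L^2}^2$. By \eqref{eq:bad} and $\norm f_{L^2}\le(1+N)\norm e_{L^2}$,
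\[
\E\big[\mathbf 1_{\Omega^c}|\bK^{-1}\mathbf f|^2\big]\le\sum_a\E\big[\lambda^{-2}\mathbf 1_{\Omega^c}|f(v^a)|^2\big]\le CB_m^2N\norm e_{L^2}^2 .
\]
For the lower bound, the triangle inequality, \eqref{eq:bad} and Lemma \ref{lem:resolvent} give
\[
\big(\E[\mathbf 1_\Omega|(I+\bK)^{-1}\mathbf f|^2]\big)^{1/2}\ge\big(\sqrt{1-Cm^{-2}}-\tfrac12\big)\sqrt N\norm e_{L^2}.
\]
Insert these estimates into \eqref{eq:loo}, using \eqref{eq:compare} once more. \qed

\paragraph{Proof of Corollary \ref{cor:exponent}.}
Apply Theorem \ref{thm:law}. The resolvent norm is at least $\|\hat\G\|_{L^2}/(1+m\norm\K)$, which gives the first claim. If $\hat\G=\K^\beta h$ with $0\le\beta\le1$, it is at most $m^{-\beta}\norm h_{L^2}$. Conversely, if it is $O(m^{-\beta})$ with $\beta>0$, the spectral measure of $\hat\G$ gives mass $O(m^{-2\beta})$ to $[0,1/m]$. It therefore integrates $t^{-2\beta'}$ for all $0<\beta'<\beta$, which means that $\hat\G\in\operatorname{range}(\K^{\beta'})$. \qed

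\paragraph{Proof of Lemma \ref{lem:modes}.}
Let $\psi_j(v)=\jb v\xi_ju_j$, where $u_j\in Y$ is a unit vector in the direction of $\E[\G\xi_j]$. Then $\norm{\psi_j}_{L^2}\le C$ and $(\hat\G,\psi_j)_{L^2}=|\E[\G\xi_j]|$. Let $R_j$ change the sign of $x_j$, and let $i$ be the input that contains $x_j$. Since $R_j$ preserves $\mu$,
\[
\K\psi_j(v)=\tfrac12\E_{v'}\big[(\kk(v,v')-\kk(v,R_jv'))\psi_j(v')\big].
\]
The reflection changes only $t_i$, and by at most $2|x_jx_j'|$. As a power series in $t_i$, the kernel has coefficients whose norms sum to at most $C$. Since $l|t|^{l-1}\le(1-|t|)^{-1}$, its derivative is at most $C/(1-t_i^2)$. Consequently
\[
|\K\psi_j(v)|\le C\lambda_j^2|\xi_j|\,\E_{v'}\Big[\jb{v'}\xi_j'^2\big(s(v_i,v_i')^{-2}+s(v_i,(R_jv')_i)^{-2}\big)\Big]\le C\lambda_j^2|\xi_j|.
\]
The last step uses the Cauchy--Schwarz inequality and that $v_i$ is infinite dimensional.

The functions $\phi_j=(I+m\K)\psi_j$ therefore have norms at most $C(1+m\lambda_j^2)$. The operator $\K$ commutes with all the reflections, so $\phi_j$ is odd in $x_j$ and even in every other coordinate. Thus the $\phi_j$ are orthogonal. Since $((I+m\K)^{-1}\hat\G,\phi_j)_{L^2}=|\E[\G\xi_j]|$, Bessel's inequality proves the lemma. \qed

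\paragraph{Proof of Theorem \ref{thm:linear}.}
Let $N_0=\lceil m^{1/(2r)}\rceil$ and $\G_0=\sum_{j\le N_0}c_jx_j$. Then $\E|\G-\G_0|^2\le CN_0^{1-2r}$, and $\E[\G\xi_j]=\lambda_jc_j\E\xi_j^2$.

\emph{Kernel solution.} The indices $N_0<j\le2N_0$ in Lemma \ref{lem:modes} bound the resolvent norm below by $cN_0^{1/2-r}\asymp m^{-\beta_r}$. By Lemma \ref{lem:gram}(ii), $\kk\succeq c\prod_it_i\,I_Y$. The functions $x_j/\jb v$ are distinct coordinates of the corresponding feature $\hat z_1\otimes\dots\otimes\hat z_n$, so $\|\hat\G_0\|_\HH\le C\sqrt{N_0}$. Now \eqref{eq:kfun} gives the upper bound $Cm^{-\beta_r}$, and Theorem \ref{thm:law} applies.

\emph{Weight decay.} Fix $\eta>0$. Each component of $\G_0$ is a difference of two neurons with weights of norm at most $C\sqrt{N_0}$. The vector $((\G-\G_0)(v^a))_a$ has mean squared norm at most $CmN_0^{1-2r}\le CN_0$. By Markov's inequality and Lemma \ref{lem:memory}, with probability tending to one all weight-decay solutions satisfy
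\[
|\theta|^\Delta\le m^\eta\sqrt{N_0}.
\]
By \eqref{eq:net}, $F_\theta$ is Lipschitz in $v_1$ with constant at most $C|\theta|^\Delta\prod_{i\ge2}|z_i|$. Integration by parts gives $\E[F_\theta\xi_j]=\lambda_j\E[h(\xi_j)\,\partial_{x_j}F_\theta]$, where $h=1$ in the Gaussian case and $h(\xi)=(1-\xi^2)/2$ in the uniform case. Let $\mathcal J$ be the set of coordinates of $v_1$ with index in $(N,2N]$. It follows that
\[
\sum_{j\in\mathcal J}|\E[F_\theta\xi_j]|^2\le CN^{-2r}|\theta|^{2\Delta}.
\]
The functions $\jb v\xi_j$ are orthogonal with bounded norms, so Bessel's inequality gives
\[
\norm{\G-F_\theta}_\mu\ge c\Big(\sum_{j\in\mathcal J}|\E[(\G-F_\theta)\xi_j]|^2\Big)^{1/2}\ge N^{-r}\big(c\sqrt N-C|\theta|^\Delta\big).
\]
For $N=\lceil m^{3\eta}N_0\rceil$ and large $m$, this is at least $cm^{-\beta_r-3\eta r}$. Take $\eta$ small. \qed

\paragraph{Proof of Lemma \ref{lem:holo}.}
We call a quantity negligible if it is $O(m^{-A})$ for every $A$. Put $d_0=\lceil L\rceil$ and $\rho'=\rho/(16R^2)$, so that $\tau=d_0/\rho'$.

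\emph{Step 1: normalized coordinates.} The coordinates of $(\hat z_1,\dots,\hat z_n)$ are $w_i=1/|z_i|$ and $\zeta_j=w_{i(j)}x_j$, where $i(j)$ is the input containing $x_j$. Split them into the head $z'=(w,\zeta_1,\dots,\zeta_J)$, of dimension $J'=J+n$, and the tail $z''=(\zeta_j)_{j>J}$. The function
\[
f(w,\zeta)=\G\big((\zeta_j/w_{i(j)})_j\big)\prod_iw_i\operatorname{sgn}(\operatorname{Re}w_i)
\]
extends $\hat\G$ and is even in each $\hat z_i$. Let
\[
Z=\big\{z'\in[-1,1]^{J'}:\ |w_i|\ge1/R,\ |\zeta_j|\le b_j|w_{i(j)}|\big\}.
\]
If $z'$ is within $2\rho'$ of $Z$ and $\norm{z''}_1<2\rho'$, then the argument of $\G$ is within $12R^2\rho'<\rho$ of $B$. On this set $f$ is holomorphic and bounded by $M'=2^nM$.

Let $\tilde\mu$ be the law of $(\pm\hat z_1,\dots,\pm\hat z_n)$ with independent random signs, restricted to $x\in B$. It is carried by $z'\in Z$ and $|\zeta_j|\le b_j$. It is invariant under a sign change of any one tail coordinate.

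\emph{Step 2: the tail.} Put $u=\tau z''$ and $\epsilon_j=\tau b_j$ for $j>J$. On the support of $\tilde\mu$,
\[
\norm{z''}_1/\rho'\le\sum_{j>J}\epsilon_j/d_0=o(1).
\]
By Cauchy's estimate, $f$ differs negligibly from its Taylor polynomial $f^{d_0}$ of degree $d_0$ in $z''$. Cauchy's estimate on the polydisc with radii $\rho'\nu_j/|\nu|$ bounds the coefficient of $u^\nu$ in $f^{d_0}$ by
\[
M'\frac{|\nu|^{|\nu|}}{\nu^\nu d_0^{|\nu|}}\le\frac{M'}{\nu!}.
\]
Hence the series of $f^{d_0}\exp(\sum_ju_j^2/2)$ is majorized by that of $M'\prod_j\exp(u_j+u_j^2/2)$. The coefficient of $t^l$ in $e^{t+t^2/2}$ is at most $e^{\sqrt l+l/2}l^{-l/2}\le5^l/\sqrt{l!}$. Therefore
\[
f^{d_0}=\sum_\nu f_\nu(z')\varphi_\nu(u),\qquad\varphi_\nu(u)=e^{-|u|^2/2}\frac{u^\nu}{\sqrt{\nu!}},\qquad|f_\nu|\le M'5^{|\nu|},
\]
where each $f_\nu$ is holomorphic on the $2\rho'$-neighborhood of $Z$.

Let $\Lambda=\{\nu:\epsilon^\nu\ge m^{-1/2}\}$ and $\Pi=\prod_{j>J}(1-25\epsilon_j^\vartheta)^{-1}$. The assumptions give $\Pi=m^{o(1)}$, and
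\begin{equation}\label{eq:count}
\sum_{\nu\in\Lambda}25^{|\nu|}\le m^{\vartheta/2}\sum_\nu25^{|\nu|}\epsilon^{\vartheta\nu}=m^{\vartheta/2}\Pi .
\end{equation}
For $\nu\notin\Lambda$ we have $\epsilon^\nu\le m^{-1/2+\vartheta/4}\epsilon^{\vartheta\nu/2}$. Group these indices by their parity vector $\pi$, whose entries are $\nu_j\bmod2$. Different groups are orthogonal in $L^2(\tilde\mu)$, and the sum over one group is bounded pointwise by
\[
M'm^{-1/2+\vartheta/4}\,5^{|\pi|}\epsilon^{\vartheta\pi/2}\,\Pi.
\]
Squaring and summing over $\pi$ gives
\begin{equation}\label{eq:tail}
\Big\|\sum_{\nu\notin\Lambda}f_\nu\varphi_\nu\Big\|_{L^2(\tilde\mu)}^2\le M'^2m^{-1+\vartheta/2}\Pi^3 .
\end{equation}

\emph{Step 3: the head.} Let $X,X'$ be independent $N(0,\tau^{-2}I_{J'})$ vectors, and let $Z_+$ be the closed real $\ell^1$-neighborhood of $Z$ of radius $\rho'/2$. Define
\[
h_\nu(z')=\operatorname{Re}\E\big[f_\nu(z'+X+iX')\,\mathbf 1_{z'+X\in Z_+}\mathbf 1_{\norm{X'}_1\le\rho'/2}\big].
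\]
Let $E$ be the event $|X+iX'|\le\rho'/(2\sqrt{J'})$. For $z'\in Z$, both indicators equal one on $E$. The law of $X+iX'$ and the event $E$ are invariant under complex phases. The mean value property thus gives $\E[f_\nu(z'+X+iX')\mathbf 1_E]=f_\nu(z')\Pp(E)$, and so
\[
|h_\nu-f_\nu|\le2M'5^{|\nu|}\,\Pp(E^c)\quad\text{on }Z,\qquad\Pp(E^c)\le2^{J'}e^{-d_0^2/(16J')}.
\]
The last bound is Chernoff's inequality for $\chi^2_{2J'}$, and it is negligible because $J'=o(L)$.

Writing out the density of $X$ shows that $h_\nu$ is an integral of the kernel sections $e^{-\tau^2|z'-t|^2/2}$ over $t\in Z_+$, with weight at most $(\tau/\sqrt{2\pi})^{J'}M'5^{|\nu|}$. Since $Z_+$ has volume at most $3^{J'}$, the norm of $h_\nu$ in the space of this kernel is at most $(2\tau)^{J'}M'5^{|\nu|}$.

\emph{Step 4: comparison with $\kk$.} Let $\tilde g=\sum_{\nu\in\Lambda}h_\nu\varphi_\nu$. By \eqref{eq:count}, \eqref{eq:tail} and Step 3,
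\[
\|f-\tilde g\|_{L^2(\tilde\mu)}\le m^{-1/2+\vartheta/4+o(1)}.
\]
We have $\sum_\nu\varphi_\nu(u)\varphi_\nu(\tilde u)=e^{-|u-\tilde u|^2/2}$. By \eqref{eq:count}, $\tilde g$ therefore has norm at most $m^{\vartheta/4+o(1)}$ for the Gaussian kernel in all coordinates. On the product of the unit spheres, this kernel equals $\prod_ie^{\tau^2(t_i-1)}$.

Let $g$ be the average of $\tilde g(\pm\hat z_1,\dots,\pm\hat z_n)$ over all signs. Jensen's inequality gives the claimed error bound. Also, $g$ has norm at most $m^{\vartheta/4+o(1)}$ for the averaged kernel $\prod_ie^{-\tau^2}\cosh(\tau^2t_i)$, which contains only even powers. The third moment of the Poisson distribution gives $e^{-\tau^2}\tau^{2l}/l!\le C\tau^6(1+l)^{-3}$. So each factor is dominated by $C\tau^6\kappa_1(t_i)$, and Lemma \ref{lem:gram}(ii) yields $\norm g_\HH\le C\tau^{3n}m^{\vartheta/4+o(1)}$. Finally, $\tau=m^{o(1)}$. \qed

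\paragraph{Proof of Lemma \ref{lem:variation}.}
We treat each output component separately. Telescoping gives
\[
\G(x)=\G(0)+\sum_jx_jG_j(x),\qquad G_j(x)=\int_0^1\partial_j\G(x_1,\dots,x_{j-1},tx_j,0,\dots)\,dt.
\]
Each $G_j$ is holomorphic and bounded by $2M/\rho$ on the $\rho/2$-neighborhood of the box.

\emph{Step 1: a common Fourier majorant.} Fix a smooth real $2\pi$-periodic function $\chi$ with $\chi(t)=t$ on $[-1,1]$. On Fourier series in $\xi$, indexed by finitely supported integer vectors $\omega$, use the submultiplicative norm
\[
\Big\|\sum_\omega c_\omega e^{i\omega\cdot\xi}\Big\|_*=\sum_\omega(1+\norm\omega_1)^2|c_\omega|.
\]
Choose a constant $J$ with $(4e/\rho)\norm\chi_*\sum_{l>J}\lambda_l\le\frac12$. Expand $G_j$ in powers of $(\xi_l)_{l>J}$. By Cauchy's estimate, the coefficient of $\xi^\nu$ is bounded by
\[
D_\nu=\frac{2M}\rho\,\frac{|\nu|!}{\nu!}\prod_{l>J}\Big(\frac{4e\lambda_l}\rho\Big)^{\nu_l}
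\]
on a fixed complex neighborhood of $[-1,1]^J$. Multiply this coefficient by a fixed smooth cutoff that equals one on $[-1,1]^J$, and extend it periodically. Its Fourier coefficients are then at most $CD_\nu(1+|\omega|)^{-J-3}$, uniformly in $j$. For $l>J$, replace $\xi_l$ by $\chi(\xi_l)$. The multinomial theorem gives $\sum_\nu D_\nu\norm\chi_*^{|\nu|}\le4M/\rho$. Hence, on the box,
\[
G_j=\sum_\omega c_{j\omega}e^{i\omega\cdot\xi},\qquad|c_{j\omega}|\le a_\omega,\qquad\sum_\omega(1+\norm\omega_1)^2a_\omega\le C.
\]
Let $j(\omega)$ be the largest index in the support of $\omega$, with $j(0)=1$. Since $G_j$ depends only on $x_1,\dots,x_j$, we have $c_{j\omega}=0$ whenever $j(\omega)>\max(j,J)$.

\emph{Step 2: grouping.} Let $N=\lceil m^{1/(2r)}\rceil\ge J$, and put
\[
\psi_\omega=\sum_{j\le N}c_{j\omega}x_j,\qquad\G_0=\G(0)+\sum_{j(\omega)\le N}\psi_\omega e^{i\omega\cdot\xi}.
\]
By the orthogonality of the $x_j$, $\norm{\G-\G_0}_{L^2}\le C\sum_\omega a_\omega N^{1/2-r}$. Markov's inequality and Lemma \ref{lem:memory}(i) show that the sample values of $\G-\G_0$ have $V\le m^{\delta/2}\sqrt N$ with probability tending to one.

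Let $\psi$ be the real or imaginary part of $\psi_\omega$, and let $h=\max_a|\psi(v^a)|$. The variable $\psi$ is sub-Gaussian with scale at most $Ca_\omega j(\omega)^{1/2-r}$, so
\begin{equation}\label{eq:h}
\E h\le C\sqrt L\,a_\omega j(\omega)^{1/2-r}.
\end{equation}
We may assume $h>0$. If $\chi_l$ are the Fourier coefficients of $\chi$, then at the samples
\[
\psi e^{i\omega\cdot\xi}=h\sum_{l\in\mathbb Z}\chi_l\,e^{i(\omega\cdot\xi+l\psi/h)}.
\]
The phase is a linear form $w\cdot v$ with $|w|\le C\norm\omega_1j(\omega)^r+|l|a_\omega\sqrt N/h$. At the samples its modulus is at most $U=\norm\omega_1+|l|$. For $|t|\le U$, Taylor's formula reads
\[
e^{it}=e^{-iU}\big(1+i\sigma(t+U)\big)-\int_{-U}^Ue^{ib}\sigma(t-b)\,db.
\]
Thus the sample values of $e^{iw\cdot v}$ have $V\le C(1+U)(1+U+|w|)$. Summing over $l$, those of $\psi e^{i\omega\cdot\xi}$ have
\[
V\le C(1+\norm\omega_1)^2\big(hj(\omega)^r+a_\omega\sqrt N\big).
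\]
By \eqref{eq:h} and $j(\omega)\le N$, the sample values of $\G_0$ have $\E V\le C\sqrt{LN}$. Markov's inequality completes the proof. \qed

\paragraph{Proof of Theorem \ref{thm:barrier}.}
(i) Let $\G$ be a small nonzero vector in $Y$ times the sum of the coordinates of $v_1$. Then $\G\in\mathcal A(M,\rho)$, and Theorem \ref{thm:linear} applies.

(ii) We may assume $M\ge1$. Fix $\vartheta\in(1/r,1)$, and apply Lemma \ref{lem:holo} with $b_j=\lambda_j$ and $J=\lceil L^\vartheta\rceil$. Here $\tau\asymp L$, so $J\log\tau=o(L)$ and $\tau J^{-r}\to0$. Also
\[
\sum_{j>J}(\tau b_j)^\vartheta\le CJ(\tau J^{-r})^\vartheta=o(L).
\]
By \eqref{eq:kfun} and Theorem \ref{thm:law}, $\Err_m(\G)\le m^{-1/2+\vartheta/4+o(1)}$. Take $\vartheta$ close to $1/r$.

(iii) We use two published results.
\begin{itemize}
\item Consider scalar ReLU networks with $\ell+1$ weight matrices whose Frobenius norms have product at most $\Lambda$. On any $m$ inputs of norm at most $C$, this class has Rademacher complexity at most $C_\ell\Lambda/\sqrt m$, for all widths and input dimensions \cite[Theorem 1]{grs}.
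\item Suppose that a function class has worst-case Rademacher complexity $\mathfrak R$, and that its members and the target are bounded by $b$. With probability at least $1-1/m$, the mean squared error of every member is at most twice its mean squared training error plus $C(\mathfrak R^2L^3+b^2L/m)$ \cite[Theorem 1]{sst}.
\end{itemize}
Put $\Lambda=m^{1/(4r)+\delta/2}$. By Lemmas \ref{lem:variation} and \ref{lem:memory}(ii), with probability tending to one all weight-decay solutions with $\gamma\le1/m$ have $|\theta|^\Delta\le C\Lambda$ and mean squared training error at most $C\Lambda^2/m$.

For $n=1$ and a fixed output point, the trunk output can be absorbed into the last branch matrix. This gives a scalar network whose Frobenius norms have product at most $C\Lambda$. The two results then yield $\norm{\G-F_\theta}_\mu^2\le C\Lambda^2L^3/m\le m^{-2\beta_r+2\delta}$ for large $m$. \qed

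\paragraph{Proof of Theorem \ref{thm:gd}.}
All bounds below hold in probability, at the finitely many training and test inputs. Fix $R$ and consider parameters with $|\theta-\theta_0|\le R$.

\emph{Step 1: one subnet, with $p$ fixed and $W\to\infty$.} Write $a^0=z$, $h^l=A^la^{l-1}$, $a^l=\sqrt{2/W}\sigma(h^l)$ and $\mathbf g=h^{\ell+1}$. At initialization, the law of large numbers gives
\[
a^l(z)\cdot a^l(z')\to|z||z'|S^l(\hat z\cdot\hat z').
\]
So the outputs $g_k$ converge in law to independent centered Gaussian processes with covariance $|z||z'|S^\ell$. By \cite[Theorem 3.1]{arora}, the initial gradients satisfy $\nabla g_k(z)\cdot\nabla g_k(z')\to|z||z'|\Theta^\ell(\hat z\cdot\hat z')$.

For $l\ge2$ the matrices $A^l$ have operator norm $O(\sqrt W)$. By induction, on the ball $h^l$ moves by $O(1)$ and $a^l$ by $O(W^{-1/2})$, and the Jacobian of $a^l$ has operator norm $O(W^{-1/2})$. For $k\ne k'$, the initial product $\nabla g_k(z)\cdot\nabla g_{k'}(z')$ is thus a bilinear form in two independent Gaussian rows. Its matrix is independent of these rows and has Frobenius norm $O(W^{-1/2})$, so the product tends to zero.

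We next show that the gradients hardly move. Only $O(W^{2/3})$ entries of $h^l$ are initially at most $W^{-1/3}$ in modulus, and only $O(W^{2/3})$ move by more than that. So at most $O(W^{2/3})$ change sign. The vectors $b^l=\partial g_k/\partial h^l$ satisfy
\[
b^l=\sqrt{2/W}\,\operatorname{diag}(\sigma'(h^l))\,(A^{l+1})^Tb^{l+1},\qquad|b^l|=O(1).
\]
At initialization, $b^{l+1}$ depends on $A^{l+1}$ only through $h^{l+1}$, and $h^{l+1}\cdot b^{l+1}=g_k$ by homogeneity. By Gaussian conditioning, $(A^{l+1})^Tb^{l+1}$ equals $g_ka^l/|a^l|^2$ plus a conditionally centered Gaussian vector with covariance at most $|b^{l+1}|^2I$. Its entries are therefore $O(\sqrt{\log W})$.

Downward induction on $l$ now shows that $b^l$ moves by $O(W^{-1/6}\sqrt{\log W})$ on the ball, whatever value in $[0,1]$ is given to $\sigma'(0)$. Since $\partial g_k/\partial A^l=b^l\otimes a^{l-1}$, the gradient of $g_k$ moves by $o(1)$.

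\emph{Step 2: the product, with $p\to\infty$.} Write $F_\theta=\Psi(g)$, where $\Psi(g)=p^{-1/2}\sum_k\prod_ig_{i,k}$. By Step 1, in the limit $W\to\infty$ the Jacobian of $g=(g_{i,k})$ has operator norm bounded independently of $p$. Hence $g$ moves by $O(R)$ in Euclidean norm on the ball. Initially $\max_{i,k}|g_{i,k}|=O(\sqrt{\log p})$ and $|\nabla\Psi|=O(1)$. So $\nabla\Psi$ moves by $O(p^{-1/2}(\log p)^{n/2})$, and $\nabla_\theta F_\theta$ moves by $o(1)$.

In the limit $W\to\infty$, the inner product of the initial gradients at two points is
\[
\sum_{i=0}^n|z_i||z_i'|\Theta^\ell(\hat z_i\cdot\hat z_i')\ \frac1p\sum_{k=1}^p\prod_{j\ne i}g_{j,k}(z_j)g_{j,k}(z_j').
\]
As $p\to\infty$, this tends to the corresponding entry of $\jb v\jb{v'}\kk(v,v')$.

\emph{Step 3: training.} Fix $T$. By induction on the steps, the iterates stay in a ball whose radius is independent of $W$ and $p$, and the model values converge to those of gradient descent for the kernel $\jb v\jb{v'}\kk(v,v')$, started at zero. Its Gram matrix is positive definite by Lemma \ref{lem:gram}. For a small step size, this linear iteration converges to the kernel interpolant, which is $I_m\G$. \qed

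\paragraph{Proof of Corollary \ref{cor:ode}.}
The covariance operator is injective, so the Karhunen--Lo\`eve expansion makes $\mu$ a Gaussian random field. The covariance kernel is entire, and polynomial approximation gives $\lambda_j^{1/j}\to0$.

\emph{The exponent is at least $\frac12$.} Let $x$ be real with $\norm x_1\le R$ and $R\ge1$. Then $f_1$ and $f_2$ have $L^2$ norm at most $R$. Sine and cosine are bounded on the strip $|\operatorname{Im}u|\le1$. By Gronwall's inequality, a complex perturbation of the inputs of norm at most $e^{-CR}$ moves the solution by less than one. The implicit function theorem for the integral equation shows that $\G$ is holomorphic on this neighborhood, where it is bounded by $CR$.

Apply Lemma \ref{lem:holo} with $b_j=3\lambda_j\sqrt{jL}$ and any $\vartheta\in(0,1)$. Then $R=O(\sqrt L)$, $\rho=e^{-CR}$ and $\log\tau=O(\sqrt L)$. Since $\lambda_j^{1/j}\to0$, we can choose $J=o(\sqrt L)$ with $\sum_{j>J}(\tau b_j)^\vartheta\to0$, so the hypotheses hold. Moreover, $\mu(B^c)\le Cm^{-4}$, $\G\in L^4(\mu)$, and $|g|\le C\norm g_\HH\le\sqrt m$. The complement of $B$ thus contributes $O(1/m)$ to $\|\hat\G-g\|_{L^2}$. By \eqref{eq:kfun} and Theorem \ref{thm:law}, $\beta(\G)\ge\frac12-\frac\vartheta4$. Let $\vartheta\to0$.

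\emph{The exponent is at most $\frac12$.} Fix an output point $y\in(0,1)$. The derivative of $u(y)$ with respect to $f_2$ is represented by $\Gamma(y,t)\mathbf 1_{t<y}$, where $\Gamma(\cdot,t)$ solves $\Gamma''+f_1\cos(u)\Gamma=0$ with value $0$ and slope $1$ at $t$. Gronwall's inequality gives
\[
|\Gamma(y,t)-(y-t)|\le(y-t)^2\norm{f_1}_{L^1}e^{\norm{f_1}_{L^1}}.
\]
The mean $a(t)=\E\,\Gamma(y,t)\mathbf 1_{t<y}$ therefore vanishes for $t>y$ and is positive just below $y$. In particular, it does not agree almost everywhere with an analytic function.

From now on, let $(\lambda_j^2,e_j)$ be the eigenpairs of the covariance of $f_2$. Gaussian integration by parts gives $\E[u(y)\xi_j]=\lambda_j\,a\cdot e_j$. Suppose that $\Err_m(\G)=O(m^{-1/2-\eta})$ for some $\eta\in(0,1)$. Theorem \ref{thm:law} and Lemma \ref{lem:modes} with $m=\lceil\lambda_j^{-2}\rceil$ then give $|a\cdot e_j|\le C\lambda_j^\eta$.

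By the eigenvalue equation, $e_j$ is entire and bounded by $C\lambda_j^{-2}$ on any fixed disc. Its $k$th orthonormal Legendre coefficient is thus at most
\[
\min(1,C\lambda_j^{-2}2^{-k})\le C\lambda_j^{-\eta/2}2^{-k\eta/4}.
\]
So the $k$th Legendre coefficient of $a$ is at most $C2^{-k\eta/4}\sum_j\lambda_j^{\eta/2}$. This geometric decay makes $a$ analytic on $[0,1]$, a contradiction. \qed

\end{document}
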